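# Cyclic Multi-Access Coded Caching with Private Caches: The Optimal Rate of Every Ring Network Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $N$ files of equal size, and access caches are arranged on a ring. Each user has a private cache and reads an arbitrary run of consecutive access caches. All cache sizes may differ, any number of users may share a cache, and the connections are known during placement. We determine the optimal worst-case rate of every such network within a factor of 1345, at the given cache sizes. The lower bound holds for all placement and delivery policies. For the symmetric network of Singh, Mahesh and Rajan, the factor is 7 for all parameters. The scheme is linear, uses coded placement and requires very large files. One of its constructions turns the broadcast into separate links to all the access caches. A second uses small private caches to cancel the transmissions meant for better-supplied users.

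## I. Introduction

Coded caching [1], [2] fills caches before the demands are known, so that one later transmission can serve many users. When every user has its own cache, the optimal rate is known within a factor of about 2 for equal cache sizes [3]. A factor of 12 is given in [4] for unequal sizes. In both results the comparison is with all possible schemes.

Less is known when caches are shared. In the cyclic network of Hachem, Karamchandani and Diggavi [5], each user reads $L$ consecutive caches, and the gap proved there grows linearly with $L$. Stronger lower bounds appear in [6]. Under uncoded placement, a factor of 2 was obtained in [7] when each user reads at least half of the caches, and recently by Wan, Wei, Cheng and Caire [8] for every $L$. The results in [6]–[8] concern rotationally symmetric networks without private caches. Networks in which a user reads a single shared cache are studied in [9], [10], and with private caches in [11].

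Singh, Mahesh and Rajan [12] added private caches to the cyclic network and called the result the CW-MAP setting. They gave a cut-set bound and a scheme, and showed that the two meet when each of the $K$ users can reach all but a fraction $1/K$ of the library. They asked for better schemes at lower memory and for tighter bounds. They also pointed out that a realistic ring has unequal groups of users, and suggested repeating their scheme to serve them.

This paper treats all such rings together. The main difficulty is that users can lack very different fractions of the library. Serving each order of magnitude separately loses a factor that grows with the number of magnitudes. To serve them together, a user that lacks much must cancel the transmissions to many users that each lack little. Its private cache may be far too small to hold the file parts involved. We show that it is enough to store a few sums of these parts.

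### A. Our Contributions

- We give a lower bound in terms of ordered lists of users, valid for any number of files and any placement.
- We show that this bound is achievable within a universal constant on every ring with known connections, with arbitrary access and private cache sizes.
- For the symmetric CW-MAP setting, we reduce the constant to 7 at every memory pair.

*Organization of the paper:* Section II gives the model and Section III states the results. Section IV constructs the general scheme, and Section V treats the symmetric setting. Section VI contains a numerical comparison and Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $\langle z,w\rangle=\sum_x z_xw_x$. The integers modulo $m$ are denoted by $\mathbb Z_m$.

## II. System Model and Preliminaries

### A. System Model

The server has independent, uniformly distributed files $W_1,\dots,W_N$ of $B$ bits and an error-free broadcast link to $K$ users. No relation between $N$ and $K$ is assumed. Finitely many access caches of arbitrary sizes are arranged in a cycle. Each user reads a set of cyclically consecutive access caches, called its *arc*, and a private cache of arbitrary size. An arc may be empty or the whole cycle. We call this a *ring network*. Networks on a line are included.

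1. *Placement phase:* Knowing the arcs but not the demands, the server stores an arbitrary function of the library in each cache. A cache of size $M$ holds $MB$ bits.
2. *Delivery phase:* User $k$ demands $W_{d_k}$, and the demands are known to everyone. The server broadcasts at most $RB$ bits. Each user decodes from the broadcast and the caches it reads.

**Definition 1.** The optimal rate $R^*$ is the infimum of the rates $R$ for which the error probability can be made to vanish as $B\to\infty$, for every demand vector.

We normalize all cache sizes by $N$. Let $p_k$ be the size of the private cache of user $k$. For a set $S$ of users, let $a(S)$ be the total size of the access caches read by at least one member of $S$. Put
$$\mu(S)=a(S)+\sum_{k\in S}p_k,\qquad a_k=a(\{k\}),\qquad \eta_k=1-a_k,\qquad \varepsilon_k=\eta_k-p_k .$$
A *chain* is a list $k_1,\dots,k_t$ of distinct users, with $t\ge0$. We write $S_i=\{k_1,\dots,k_i\}$ and define
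$$R_{\rm lb}=\max_{\text{chains}}\frac{N}{N+t}\sum_{i=1}^t\bigl(1-\mu(S_i)\bigr),\qquad C(f)=\max_{\text{chains}}\sum_{i=1}^t\bigl(f-\mu(S_i)\bigr)^+. \tag{1}$$

The $(K,L,M_a,M_p,N)$ CW-MAP setting of [12] is the ring with $K$ access caches of size $M_a$ and private caches of size $M_p$, in which user $k$ reads caches $k,\dots,k+L-1$. Here $1\le L\le K$.

### B. MAN Scheme on the Missing Parts

We use the following variant of the Maddah-Ali–Niesen (MAN) scheme, in the product form of [2], [4]. Given $q_k\in(0,1)$ for the users of a set $\mathcal U$, let
$$P(V)=\prod_{k\in V}q_k\prod_{k\in\mathcal U\setminus V}(1-q_k),\qquad V\subseteq\mathcal U .$$
For $u\in U$,
$$P(U\setminus u)=P(U)\,\frac{1-q_u}{q_u}. \tag{2}$$

Suppose that a file consists of $T$ blocks of $n$ symbols, and that user $k$ needs $\eta_kn$ further symbols to recover a block. Let $0<p_k<\eta_k$ and take $q_k=p_k/\eta_k$. Partition the block indices into classes $\Omega_V$ of size $TP(V)$. For every file, user $k$ stores its missing symbols of the classes with $k\in V$. This fills its private cache exactly.

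For each $U$, the server sends the zero-padded sum, over $u\in U$, of the symbols that $u$ misses in class $\Omega_{U\setminus u}$ of $W_{d_u}$. Each member of $U$ knows every summand but its own. By (2), the rate is at most
$$\max_{k\in\mathcal U}\ \frac{\eta_k(\eta_k-p_k)}{p_k}. \tag{3}$$

## III. Main Results

### A. Lower Bound on the Optimal Rate

The following bound uses the successive-decoding argument of [3], [13]. Its proof does not use the ring structure.

**Theorem 1.** *Every ring network satisfies $R^*\ge R_{\rm lb}$.*

*Proof.* Fix a chain and a scheme of rate $R$. Give its users independent uniform demands $D=(D_1,\dots,D_t)$, and fix the other demands. Let $X$ be the broadcast, let $Y_i=W_{D_i}$, and let $Z^i$ be the contents of all caches read by $S_i$. Put $h_i=H(Y_i\mid Z^i,Y^{i-1},D)$.

User $k_i$ decodes $Y_i$, so Fano's inequality gives
$$H(X\mid Z^i,Y^{i-1},D)\ge h_i+H(X\mid Z^i,Y^i,D)-o(B).$$
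Since $Z^{i+1}$ includes $Z^i$, summing over $i$ yields $RB\ge\sum_ih_i-o(B)$.

The demand $D_i$ is uniform and independent of the files and of $D^{i-1}$. Hence
$$Nh_i=\sum_{d=1}^NH(W_d\mid Z^i,Y^{i-1},D^{i-1})\ge NB-H(Z^i,Y^{i-1}\mid D).$$
The files $Y^{i-1}$ can be decoded from $(Z^i,X,D)$, so the last entropy is at most $\mu(S_i)NB+RB+o(B)$. Therefore $R\ge\sum_i(1-\mu(S_i))-tR/N$, which is the claim. ∎

**Remark 1.** A bound based on a single cut, as in [12], is not tight within a constant on general rings. Take $h$ nested arcs of sizes $1-2^{-i}$, $i\in[h]$, with $2^i$ users on the $i$th arc. Let there be no private caches, and let $N\ge2^{h+1}$. Listing the users by increasing $i$ gives $R_{\rm lb}\ge h/2$. The cut around a set $S$ gives at most $|S|(1-\mu(S))<2$.

### B. Achievable Rate

**Theorem 2.** *For every ring network and every $f\in(0,1]$,*
$$R^*\le N(1-f)+1344\,C(f).$$
*In the CW-MAP setting, 1344 can be replaced by 6. Both bounds are approached by zero-error linear schemes whose placement encodes each file separately.*

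*Proof.* It suffices to treat $f=1$. Indeed, the server can broadcast a fraction $1-f$ of every file at rate $N(1-f)$. For the remaining parts, all normalized cache sizes are divided by $f$. The quantity $C(1)$ of this smaller problem is $C(f)/f$, and its rate is multiplied by $f$.

By continuity of $C$, we may also round the cache sizes down to rational numbers. The case $f=1$ with rational sizes is proved in Sections IV and V. ∎

### C. Optimality Result

**Theorem 3.** *Every ring network satisfies*
$$R_{\rm lb}\le R^*\le1345\,R_{\rm lb}.$$
*Every $(K,L,M_a,M_p,N)$ CW-MAP system satisfies $R_{\rm lb}\le R^*\le7R_{\rm lb}$, where*
$$R_{\rm lb}=\max_{0\le t\le K}\ \frac1{N+t}\sum_{i=1}^t\bigl(N-\min(i+L-1,K)M_a-iM_p\bigr).$$

*Proof.* Take $f=1-R_{\rm lb}/N$, which is positive by (1). Along a chain, the positive terms $f-\mu(S_i)$ form an initial segment, of length $t$ say. By the definition of $R_{\rm lb}$, their sum is at most
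$$\frac{N+t}{N}R_{\rm lb}-\frac tNR_{\rm lb}=R_{\rm lb}.$$
Thus $C(f)\le R_{\rm lb}$, and Theorems 1 and 2 apply. In the CW-MAP setting, any $i$ users read at least $\min(i+L-1,K)$ access caches, with equality for consecutive users. This gives the formula. ∎

**Remark 2.** The two bounds are compared at the same cache sizes. If caches could be enlarged by a constant factor, every user reading a large part of the library would need no transmission. Most of the work below concerns exactly these users.

## IV. Achievability Scheme

Throughout this section, $C=C(1)$ and all sizes are rational. We achieve the rate $1344C$.

### A. Motivating Examples

**Example 1 (separate links from one broadcast).** Let symbols lie in the ring $\mathbb F_2[\tau_1,\dots,\tau_K]/(\tau_1^2,\dots,\tau_K^2)$, and write $\partial_j=\partial/\partial\tau_j$. File $d$ is a pair of symbols $(u_d,v_d)$, and cache $k$ stores $u_d+\tau_kv_d$ for every $d$. The server sends $X_1=\sum_j\partial_ju_{d_j}$ and $X_2=\sum_j\partial_jv_{d_j}$. By the product rule,
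$$X_1+\tau_kX_2=v_{d_k}+\sum_j\partial_j\bigl(u_{d_j}+\tau_kv_{d_j}\bigr).$$
A reader of cache $k$ can compute the last sum and so learns $v_{d_k}$. Two broadcast symbols have carried a different symbol to each of the $K$ caches.

**Example 2 (sums in a private cache).** Let a block have $m$ symbols. User $i\in[m]$ misses only position $i$, while user $0$ misses every position. Index the blocks by the sets $V\subseteq\{0,\dots,m\}$. Let $y_d(V)$ be the sum of the symbols of block $V$ of file $d$ at the positions in $[m]\setminus V$.

For a set $U$, the server sends $\sum_{i\in U\setminus0}y_{d_i}(U\setminus i)$. Position $i\in U$ occurs only in the summand of user $i$, who therefore decodes a new symbol. If user $0$ stores $y_d(V)$ for all $d$ and all $V\ni0$, it can cancel the whole transmission whenever $0\in U$. The server can then add to it a symbol for user $0$ from any position outside $U$. User $0$ stores one symbol of each such block instead of $m$.

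### B. Access Cache Placement and Classes of Users

Let $\lambda$ be the total normalized size of the access caches. We choose $n$ and then $T$ sufficiently divisible, so that all lengths below are integers. We then choose a sufficiently large finite field $\mathbb F$ of characteristic 2.

Divide the access caches into $\lambda n$ *slots* of size $1/n$, numbered cyclically. Symbols belong to the finite ring
$$\mathbb A=\mathbb F[\tau_{i,x}:i\in[\lambda n],\,x\in[n]]\,/\,(\tau_{i,x}^2).$$
An element of $\mathbb A$ is invertible exactly when its constant term is nonzero. The derivatives $\partial/\partial\tau_{i,x}$ are well defined on $\mathbb A$ because the characteristic is 2. They are $\mathbb F$-linear and obey the product rule.

A file consists of $T$ blocks in $\mathbb A^n$. Slot $i$ stores $\langle z_i,w\rangle$ for every block $w$ of every file, where $z_i$ is chosen as follows.

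- If $\lambda\le1$, then $z_i$ is the $i$th unit vector.
- If $\lambda>1$, then $z_i=(1,g_i,\dots,g_i^{n-1})+(\tau_{i,1},\dots,\tau_{i,n})$, with distinct $g_i\in\mathbb F$.

In the second case any $n$ of the $z_i$ form a basis of $\mathbb A^n$, because the constant term of their determinant is a Vandermonde determinant. In both cases user $k$ needs $\eta_k^+n$ further symbols of a block to recover it.

A user with $\varepsilon_k\le0$ stores these symbols and needs no transmission. Every other user has $0<\varepsilon_k\le C$, so we may assume $C>0$. Call such a user *rich* if $\eta_k\varepsilon_k\le108Cp_k$, and *poor* otherwise. By (3), **all rich users are served at rate at most $108C$.**

A poor user has $p_k<\eta_k\varepsilon_k/(108C)\le\eta_k/108$. Hence
$$p_k<\frac1{108C},\qquad\eta_k<2\varepsilon_k\le2C. \tag{4}$$

The next lemma limits how many users with small private caches can lack the same data.

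**Lemma 1.** *Let $k_1,\dots,k_t$ be a chain, and let $0<r\le r_i<C$ for all $i$. Suppose that*
$$a(S_i)\le1-r_i\quad\text{and}\quad p_{k_i}\le\frac{r\,r_i}{3C}\qquad\text{for all }i.$$
*Then $\sum_ir_i\le2C$.*

*Proof.* Otherwise, shorten the chain so that $\sigma=\sum_ir_i$ satisfies $2C<\sigma<3C$. Using $r\le r_i$ and $\sum_ir_i^2\le C\sigma$,
$$C\ge\sum_i\Bigl(r_i-\sum_{j\le i}p_{k_j}\Bigr)\ge\sigma-\frac1{3C}\sum_{j\le i}r_ir_j\ge\sigma-\frac{\sigma^2+C\sigma}{6C}.$$
The right side equals $C+(\sigma-2C)(3C-\sigma)/(6C)$, which exceeds $C$. This is a contradiction. ∎

### C. Separate Links to the Access Caches

**Lemma 2.** *Let $\lambda>1$. For each slot $i$, let $\varphi_i\in\mathbb A$ be an $\mathbb A$-linear function of the library, whose coefficients may depend on the demands. There is a broadcast of $n$ symbols from which, for every $i$, each reader of slot $i$ recovers $\varphi_i$.*

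*Proof.* Write $\varphi_i=\sum_w\langle b_{i,w},w\rangle$, where the sum runs over the $NT$ blocks of the library. For each block define the derivation
$$\delta_w=\sum_{i,x}(b_{i,w})_x\frac{\partial}{\partial\tau_{i,x}},$$
and apply it to vectors coordinatewise. Then $\delta_wz_i=b_{i,w}$. The server sends $X=\sum_w\delta_ww\in\mathbb A^n$. By the product rule,
$$\varphi_i=\sum_w\delta_w\langle z_i,w\rangle-\langle z_i,X\rangle .$$
Slot $i$ holds every $\langle z_i,w\rangle$, so its readers can evaluate the right side. ∎

Repeating the lemma, **a broadcast of rate $\rho$ carries $\rho T$ separate symbols to every slot**, however many slots there are.

### D. Serving Users Whose Missing Parts Are Intervals

This is the step in which the two kinds of cache interact.

**Lemma 3.** *Let $\mathcal U$ be a set of poor users. Let $w[x]$, $x\in\mathbb Z_m$, be $\mathbb A$-linear functions of a block $w$. Suppose that each $k\in\mathcal U$ obtains from its access caches all $w[x]$ with $x$ outside a nonempty cyclic interval $J_k$, for every block of the library. Suppose also that*
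$$a(S)\le1-\frac1n\Bigl|\bigcap_{k\in S}J_k\Bigr| \tag{5}$$
*for every nonempty $S\subseteq\mathcal U$ for which the intersection is nonempty.*

*Then, for $\theta\in\{1,2\}$, there is a private placement using size at most $p_k/\theta$ at each user $k$ with the following property. For every demand vector, an $\mathbb A$-linear message of at most $288\,\theta\,CnT$ symbols lets each $k\in\mathcal U$ recover all $w[x]$ for all blocks of $W_{d_k}$.*

*Proof.* **Scales.** Let $s_k$ be the smallest number of the form $m/2^i$, $i\ge0$, that is at least $|J_k|$. By (4) and (5),
$$|J_k|\le s_k<2|J_k|\le2\eta_kn<4Cn. \tag{6}$$
In our applications $m/n$ and $|J_k|/n$ do not depend on $n$, so the choice of $n$ makes all $s_k$ integers. We call these numbers *scales*.

For a scale $s\le s_k$, say that user $k$ *stores* $s$ if
$$s\,s_k<48Cn^2p_k,$$
and that it *excludes* $s$ otherwise. Let $\mathcal B(x,s)$ be the set of users $k$ that exclude $s$ and have $x\in J_k$. We claim that
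$$\sum_{k\in\mathcal B(x,s)}s_k\le16Cn. \tag{7}$$

By (6), each such $J_k$ contains a run of more than $s_k/4$ positions that starts at $x$, or one that ends at $x$. List the users of the first kind by decreasing $s_k$. The intervals of the first $i$ users then share at least $s_{k_i}/4$ positions.

Put $r_i=s_{k_i}/(4n)$ and $r=s/(4n)$. Then $r\le r_i<C$ by (6), and $a(S_i)\le1-r_i$ by (5). Since $k_i$ excludes $s$, we have $p_{k_i}\le rr_i/(3C)$. Lemma 1 gives $\sum_is_{k_i}\le8Cn$. The users of the second kind obey the same bound, which proves (7).

**Placement.** Put $\rho=120\,\theta C$ and $q_k=s_k/(s_k+\rho n)$, and define $P$ as in Section II-B.

Expand the $T$ blocks of each file into $6T/5$ coded blocks with a maximum distance separable code over $\mathbb F$. Such an expansion before placement is also used in [14]. User $k$ still knows the positions outside $J_k$ in every coded block. Position $x$ of any $T$ coded blocks determines position $x$ of the whole file.

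Partition the indices of the coded blocks into classes $\Omega_V$, $V\subseteq\mathcal U$, of size $\frac65TP(V)$. Let $w_{d,V}[x]$ be the vector of symbols at position $x$ in class $\Omega_V$ of file $d$. For a scale $s$ and a residue $x$ modulo $s$, define
$$y_d(V,s,x)=\sum_{\substack{x'\in\mathbb Z_m,\ x'\equiv x\ (\mathrm{mod}\ s)\\ V\cap\mathcal B(x',s)=\emptyset}}w_{d,V}[x'] . \tag{8}$$

The private cache of user $k$ holds $y_d(V,s,x)$ for every file $d$, every $V\ni k$, every scale $s$ that $k$ stores, and every residue $x$. Distinct scales differ by a factor of at least 2, so the stored scales sum to at most $96Cn^2p_k/s_k$. The number of symbols held per file is therefore at most
$$\frac65T\cdot\frac{s_k}{\rho n}\cdot\frac{96Cn^2p_k}{s_k}=\frac{24}{25}\cdot\frac{p_k}{\theta}\,nT .$$
This meets the memory constraint.

**Delivery.** There is one transmission for each nonempty $U\subseteq\mathcal U$ and each time $j\in\mathbb Z_{2m}$. Represent every $J_u$ by an interval of integers.

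For $u\in U$ and $x\in J_u$, split $y_{d_u}(U\setminus u,s_u,x)$ into $m/s_u$ equal pieces. Assign one piece to each of the $m/s_u$ times satisfying
$$j\equiv x+s_u\pmod{2s_u}. \tag{9}$$
Different positions of $J_u$ receive different times. Transmission $(U,j)$ is the sum of the pieces assigned to $j$ by the members of $U$.

By (2), each of these pieces has length $|\Omega_{U\setminus u}|\,s_u/m=|\Omega_U|\,\rho n/m$. The total length is thus at most
$$2m\cdot\frac65T\cdot\frac{\rho n}{m}=288\,\theta\,CnT .$$

**Decodability.** Fix $u\in U$, $x\in J_u$ and a time $j$ satisfying (9). Consider a piece that another user $v\in U$ contributes at this time. It is taken from class $V=U\setminus v$, and $u\in V$. There are three cases.

1. *$s_v>s_u$.* Then $2s_u$ divides $s_v$. Every position in the piece is congruent to $j$ modulo $s_v$, and hence to $x+s_u$ modulo $2s_u$. No such position lies in $J_u$, because $x\in J_u$ and $|J_u|\le s_u$. User $u$ computes the piece from its access caches.
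2. *$s_v\le s_u$ and $u$ excludes $s_v$.* Then $u\in V\cap\mathcal B(x',s_v)$ for every $x'\in J_u$, so (8) omits all of $J_u$. Again $u$ computes the piece from its access caches.
3. *$s_v\le s_u$ and $u$ stores $s_v$.* The piece is in the private cache of $u$.

User $u$ therefore recovers $y_{d_u}(V,s_u,x)$ for every $V\not\ni u$. The only position of $J_u$ that can occur in this sum is $x$, and it does occur when $V\cap\mathcal B(x,s_u)=\emptyset$.

So $u$ learns $w_{d_u,V}[x]$ for every $V$ disjoint from $\mathcal B(x,s_u)\cup\{u\}$. By (6), (7) and $q_k\le s_k/(\rho n)$, these classes make up a fraction of at least
$$1-\frac{16Cn+4Cn}{\rho n}\ge\frac56$$
of the coded blocks. That is at least $T$ coded blocks, which determine position $x$ of the file. ∎

### E. Delivery to the Poor Users and Total Rate

**Case $\lambda\le1$.** The access placement is uncoded. We apply Lemma 3 twice with $\theta=2$, each time using half of every private cache. An application with no positions is skipped.

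- The first application covers the $m=\lambda n$ cached positions. Here $J_k$ is the set of slots that $k$ does not read, and users with $J_k=\emptyset$ are omitted. Condition (5) holds because $a(S)=\lambda-|\bigcap_SJ_k|/n$.
- The second covers the $m=(1-\lambda)n$ uncached positions, with $J_k=\mathbb Z_m$. Condition (5) holds because $a(S)\le\lambda$.

Including the rich users, the rate is at most $108C+2\cdot576C=1260C$.

**Case $\lambda>1$.** Call a poor user *long* if $a_k\ge2/3$, and *short* otherwise.

*Long users.* Divide the ring of slots into $\lceil3\lambda\rceil$ equal segments. Each has more than $n/4$ and at most $n/3$ slots. The arc of a long user contains a whole segment, and we assign the user to one such segment.

Fix a segment and renumber the slots so that it begins at slot 1. For $x\in[n]$, expand $z_x=\sum_{i=x-n}^{x-1}c_iz_i$ in the basis formed by the preceding $n$ slots. Put
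$$e_x=z_x-\sum_{i=1}^{x-1}c_iz_i=\sum_{i=x-n}^{0}c_iz_i,\qquad w[x]=\langle e_x,w\rangle. \tag{10}$$
The first expression shows that $e_1,\dots,e_n$ is a basis, so the $w[x]$ determine $w$.

A user assigned to this segment reads slots $1-\ell_k,\dots,\ell_k'$, where $\ell_k\ge0$ and $\ell_k+\ell'_k=a_kn<n$. By the two expressions in (10), it knows $w[x]$ for $x\le\ell'_k$ and for $x>n-\ell_k$. We may therefore take $m=n$ and
$$J_k=\{\ell'_k+1,\dots,n-\ell_k\}. \tag{11}$$
A set $S$ of these users reads at most $\max_S\ell_k+\max_S\ell'_k$ slots, which gives (5).

Lemma 3 with $\theta=1$ produces a message of at most $288CnT$ symbols for this segment. Spread it evenly over the slots of the segment, all of which these users read. Each slot carries at most $1152CT$ symbols. Lemma 2 delivers the messages of all segments simultaneously, at rate $1152C$.

*Short users.* We first show that every set $S$ of short users satisfies
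$$|S|\le72C\,a(S)+12C. \tag{12}$$
List the slots read by $S$ in cyclic order. Cut the list into at most $6a(S)+1$ groups, each of at most $n/6$ consecutive entries, keeping at least one group. Assign each user to the group in which its arc begins, and assign users with empty arcs arbitrarily.

The users of one group read only that group and the next $2n/3$ entries of the list. Their access memory is thus at most $5/6$ in total. If a short user exists, then $C>1/6$ by (4). Also by (4), Lemma 1 applies to these users with $r=r_i=1/6$. So each group has at most $12C$ users, which proves (12).

Each short user needs at most $nT$ symbols. Give every slot a capacity of $72CT$ symbols, available to its readers. Add a common capacity of $12CnT$ symbols, available to everyone. Inequality (12), multiplied by $nT$, is Hall's condition for assigning all the needed symbols within these capacities. Send the symbols assigned to slots by Lemma 2, and send the others directly. The rate is $72C+12C=84C$.

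*Total.* The rich, long and short users are served at rate at most
$$108C+1152C+84C=1344C .$$
This proves the general part of Theorem 2. ∎

## V. Optimality Within a Factor of Seven in the CW-MAP Setting

It remains to achieve the rate $6C$ in the symmetric setting. Write $\alpha=M_a/N$, $p=M_p/N$, $\nu=\alpha+p$, $\eta=1-L\alpha$ and $\varepsilon=\eta-p$. We keep the access placement of Section IV-B and may assume $\varepsilon>0$. Consecutive users give
$$C\ge\sum_{i=1}^K\bigl(1-\min(i+L-1,K)\alpha-ip\bigr)^+\ge\sum_{j=0}^{K-1}(\varepsilon-j\nu)^+. \tag{13}$$
We also use the elementary inequality
$$\sum_{j\ge0}(x-jy)^+\ge\frac{x(x+y)}{2y},\qquad x\ge0,\ y>0. \tag{14}$$
It is an equality when $x$ is a multiple of $y$. Between multiples, the left side is linear in $x$ and the right side is convex.

Suppose first that $\varepsilon>K\nu$. Each user stores as much of its missing data as it can, and the server sends the rest directly. The rate is $K\varepsilon$, which is at most $2C$ by (13).

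From now on $\varepsilon\le K\nu$. Then (13) and (14) give
$$C\ge\frac{\varepsilon(\eta+\alpha)}{2\nu}. \tag{15}$$
Put $p_0=\alpha\eta/(2\eta+3\alpha)$.

**Case 1: $p\ge p_0$.** This condition is equivalent to $\nu\eta\le3p(\eta+\alpha)$, and it implies $p>0$. By (15), the rate $\eta\varepsilon/p$ of (3) is at most $6C$.

**Case 2: $p<p_0$ and $K\alpha>1$.** Now $\varepsilon/\nu>(\eta-p_0)/(\alpha+p_0)=2\eta/(3\alpha)$. Hence $C\ge\eta(\eta+\alpha)/(3\alpha)$.

Each user assigns $T/L$ blocks of its demanded file to each of its $L$ caches. Fix a cache and use the coordinates (10), starting at its first slot. The intervals (11) of its $L$ readers have length $\eta n$ and are successive translates by $\alpha n$. The readers therefore split into $\chi=\min(L,\lceil\eta/\alpha\rceil)$ classes, each with pairwise disjoint intervals.

For each class, add together the $\eta nT/L$ symbols that its members miss in the blocks assigned to this cache. Every member knows the other summands. Lemma 2 sends these sums through the $\alpha n$ slots of the cache, for all caches at once. Since $L\alpha+\eta=1$, the rate is
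$$\frac{\chi\eta}{L\alpha}=\eta\Bigl(\chi+\frac\chi L\cdot\frac\eta\alpha\Bigr)\le\frac{\eta(2\eta+\alpha)}\alpha\le6C. \tag{16}$$

**Case 3: $p<p_0$ and $K\alpha\le1$.** Put $h=K-L$ and $g=1-K\alpha$. Each file has $K$ cached subfiles of size $\alpha$ and an uncached part of size $g$.

For each $i\in[h]$, user $k$ wants subfile $k+L-1+i$ of its file, with indices modulo $K$. Every user knows all but $h$ of these $K$ packets, so $h$ parity packets of a maximum distance separable code suffice. The cached part is thus delivered at rate $h^2\alpha$, as in [7]. If $h\ge1$, we use $p<\alpha/2$ and $\varepsilon\ge h\alpha-p$ in (13) and (14) to get
$$C\ge\frac{(h\alpha-p)(h+1)\alpha}{2\nu}\ge\frac{(h-\frac12)(h+1)\alpha}{3}\ge\frac{h^2\alpha}3 .$$
So the cached part costs at most $3C$.

The private caches are used for the uncached part. By (13), $C\ge\sum_{i=1}^K(g-ip)^+$.

- If $g\le p$, every user stores this part.
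- If $p<g\le(K+1)p$, the scheme of Section II-B delivers it at rate $g(g-p)/p$. This is at most $2C$ by (14).
- If $g>(K+1)p$, sending it directly costs $Kg\le2C$.

The total in this case is at most $5C$. This completes the proof of Theorem 2. ∎

## VI. Numerical Comparison

The table uses the system $K=N=30$, $L=3$, $M_a=6$ considered in [12]. The second column evaluates the rate formula of [12]. The third is the smaller of the rates $\eta\varepsilon/p$ and $\chi\eta/(L\alpha)$ from (3) and (16), both of which are achievable here.

| $M_p$ | Rate of [12] | This paper | $R_{\rm lb}$ |
|---|---|---|---|
| 1 | 5.417 | 1.333 | 0.469 |
| 3 | 3.136 | 1.200 | 0.290 |
| 6 | 1.721 | 0.400 | 0.194 |
| 9 | 0.459 | 0.133 | 0.097 |
| 10 | 0.167 | 0.080 | 0.065 |

Our bounds give a uniform guarantee and are not the best available at every point. The scheme of [8], which does not use the private caches, has rate $1.029$ here and is better in the first two rows. In the last four rows, the cut-set bound of [12] exceeds $R_{\rm lb}$ by the factor $31/30$.

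## VII. Conclusions and Directions for Future Work

The quantity $R_{\rm lb}$ determines the optimal rate of every ring network with private caches up to a universal constant. No symmetry is needed, and the competing schemes are unrestricted. Three questions remain.

1. The constant 1345 was not optimized. The true worst-case ratio $R^*/R_{\rm lb}$ is not determined here, nor is the exact rate of the symmetric setting.
2. The scheme needs files whose size is at least exponential in the network parameters. It would be useful to have a constant gap with much smaller files.
3. Theorem 1, Lemma 1 and Lemma 2 hold for every access pattern, whereas Lemma 3 and the delivery in Section IV-E use the order of the ring. Which other topologies admit a constant gap at the given cache sizes?
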